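\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{deff}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\re}[1]{\mathrm{Re}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Almost Sure Convergence of Continuous-Valued\\ Hypercomplex Hopfield Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the convergence of the states of discrete-time hypercomplex-valued Hopfield networks whose neurons take a continuum of values. The stability theorem of de Castro and Valle asserts convergence for every compact set of states, but its proof only gives convergence of the energy. We show that the states can diverge, even for complex neurons on the unit circle updated in cyclic order. Our main theorem establishes convergence under random updates. If the set of states is a positively curved analytic convex hypersurface, the bilinear form of the number system is nondegenerate, and no weight is a zero divisor, then the usual conditions on the weights imply almost sure convergence to a single stationary state, from every initial state. Self-feedback may be absent and activation potentials may tend to zero. For spheres, and more generally for hypersurfaces surrounding the origin, networks without external inputs converge at a polynomial rate. As a consequence, the randomly updated networks on the unit sphere of a positive definite number system all converge if and only if the system is a division algebra. Among Cayley-Dickson algebras, this property holds up to the octonions and fails from the sedenions on.
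\end{abstract}

\noindent\textbf{Keywords:} Hopfield neural network, hypercomplex numbers, almost sure convergence, division algebra, \L{}ojasiewicz inequality, glancing hypersurfaces.

\section{Introduction}\label{sec:intro}

A Hopfield network recalls a stored pattern by updating its neurons, one at a time, until the state settles. In the original model the neurons are binary and are updated at random times \citep{hopfield82}. \emph{Hypercomplex-valued Hopfield neural networks} (HHNNs) replace the binary values by complex numbers, quaternions, or elements of other real algebras. Multistate models allow finitely many values \citep{jankowski96}. Continuous-valued models usually allow the whole unit sphere \citep{noest88,valle18}.

For a multistate model, a strictly decreasing energy forces the network to stop. For a continuous-valued model it does not. A neuron without self-feedback whose activation potential is nearly zero can move a long way while releasing almost no energy. This paper is about controlling such neurons.

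\subsection{A Short Literature Review on the Convergence of HHNNs}

\citet{castro20} unified many HHNNs by means of real-part associative number systems and $\B$-projection functions. Their Theorem~1 asserts that an asynchronous network converges if its set of states is compact, its weights are Hermitian, and its self-feedback is zero or, in a positive semi-definite system, nonnegative. Their proof shows that the energy is bounded and strictly decreasing. This settles the case of finitely many states and leaves the continuous-valued models open. Later work on structured weight matrices concerns finite sets of states \citep{garimella25}.

Convergence of states is known for classes of real-valued networks \citep{koiran94,forti04}. The standard general tool is the gradient inequality of \citet{lojasiewicz65}; see \citet{absil05}, \citet{attouch13} and, for block updates, \citet{xu17}. This method needs every step to release enough energy in relation to its length. Positive self-feedback in a positive definite system supplies such an estimate, and so does a positive lower bound on the activation potentials. Neither is available in general.

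The closest results we know concern real weights and unit spheres, where the network is a block-coordinate method for semidefinite programming. \citet{wang17} call the cyclic version the Mixing method. Their convergence theorem assumes either a step size, which amounts to positive self-feedback, or that the potentials stay bounded away from zero (their Assumption~3.2). \citet{erdogdu22} study random and greedy updates. For arbitrary weights they bound the smallest gradient along the trajectory. Under a quadratic decay condition they obtain local linear convergence of the objective. Neither paper proves convergence of the states for arbitrary weights with zero self-feedback.

\subsection{Contributions and Organization of the Paper}

We prove that a randomly updated HHNN converges almost surely to one stationary state, with no assumption on the activation potentials or on the critical points of the energy (Theorem~\ref{thm:main}). To our knowledge, this is new even for real weights on the unit circle. The theorem applies to every analytic, positively curved convex hypersurface of states, and it allows indefinite bilinear forms and external inputs. It also gives a polynomial rate for the usual models.

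We work with nondegenerate bilinear forms and add three hypotheses to those of de Castro and Valle: the updates are random, no weight is a zero divisor, and the set of states is regular in the sense just described. Explicit networks show that the conclusion fails if any one of these three is deleted. In particular, the earlier theorem is false in its stated generality, and the iterates of the cyclic Mixing method can diverge. Combining the theorem with one of these networks characterizes the division algebras, among positive definite systems, by the convergence of their Hopfield networks (Corollary~\ref{cor:division}).

Section~\ref{sec:numbers} recalls the algebraic notions. Section~\ref{sec:HHNN} defines the networks and states the main theorem. Section~\ref{sec:examples} contains the applications and the divergent networks, and Section~\ref{sec:concluding} lists open questions. The main theorem is proved in the appendix.

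\section{Hypercomplex Numbers}\label{sec:numbers}

A \emph{hypercomplex number system} $\HH$ is a real vector space with basis $1,\ii_1,\ldots,\ii_{d-1}$ and a bilinear product with identity $1$. We identify $\HH$ with $\R^d$ and assume $d\ge2$ throughout. The coefficient of $1$ in $p\in\HH$ is denoted by $\re{p}$. A \emph{reverse-involution} is a linear map $\tau:\HH\to\HH$ that preserves real parts and satisfies $\tau(\tau(p))=p$ and $\tau(pq)=\tau(q)\tau(p)$. It determines the symmetric bilinear form
\[ \B(p,q)=\re{\tau(p)q}. \]

\begin{deff}[Real-part associative system; \citealp{castro20}]
The system $\HH$, with a reverse-involution $\tau$, is \emph{real-part associative} if $\re{(pq)r}=\re{p(qr)}$ for all $p,q,r\in\HH$. We call it \emph{nondegenerate} or \emph{positive definite} when $\B$ has that property.
\end{deff}

In such a system, left multiplications by $w$ and $\tau(w)$ are adjoint:
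\begin{equation}\label{eq:adjoint}
\B(wp,q)=\re{(\tau(p)\tau(w))q}=\B(p,\tau(w)q).
\end{equation}

\begin{deff}[Zero divisor]
A number $w\ne0$ is a \emph{zero divisor} if the linear map $L_w:q\mapsto wq$ is singular. A system without zero divisors is a \emph{division algebra}.
\end{deff}

\begin{rmk}\label{rmk:generic}
The polynomial $w\mapsto\det L_w$ equals $1$ at $w=1$. Hence the zero divisors have Lebesgue measure zero in every hypercomplex number system.
\end{rmk}

\begin{exmp}\label{ex:CD}
The Cayley-Dickson algebra $A_k$, of dimension $2^k$, is real-part associative with the natural conjugation, and $\B$ is the Euclidean inner product \citep{castro20}. The complex numbers $A_1$, the quaternions $A_2$ and the octonions $A_3$ are division algebras. The sedenions $A_4$ and all later algebras have zero divisors \citep{moreno98}.
\end{exmp}

\section{Hypercomplex Hopfield Neural Networks}\label{sec:HHNN}

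An HHNN has $N$ neurons with states in a set $\cS\subset\HH$, weights $w_{ij}\in\HH$, external inputs $b_i\in\HH$, and an activation function $f:\cD\to\cS$, where $\cD\subset\HH$. The activation potentials at $x\in\cS^N$ are $v_i(x)=\sum_jw_{ij}x_j+b_i$. At time $t=0,1,\ldots$, one neuron $i=i(t)$ is updated by
\begin{equation}\label{eq:update}
x_i(t+1)=\begin{cases} f\big(v_i(x(t))\big), & v_i(x(t))\in\cD,\\ x_i(t), & \text{otherwise},\end{cases}
\end{equation}
and the others keep their states. A state is \emph{stationary} if no update changes it. The model of \citet{castro20} is the case $b=0$. Following them, we call $f$ a \emph{$\B$-projection function} if, for every $q\in\cD$, the point $f(q)$ is the unique maximizer of $\B(\cdot,q)$ on $\cS$.

\begin{deff}[Ovaloid]
An \emph{ovaloid} is a real-analytic hypersurface of $\R^d$ that bounds a compact convex body and has positive principal curvatures everywhere. It \emph{surrounds the origin} if $0$ is an interior point of that body.
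\end{deff}

Spheres and ellipsoids are ovaloids. Every nonzero linear function has exactly one maximizer on an ovaloid. Thus, when $\B$ is nondegenerate, an ovaloid has a unique $\B$-projection function with domain $\HH\setminus\{0\}$.

\begin{deff}[Random update mode]
The update mode is \emph{random} if there is $\beta>0$ such that
\[ \Pr[\,i(t)=i\mid i(0),\ldots,i(t-1)\,]\ge\beta\qquad\text{for all } t\ge0 \text{ and } i=1,\ldots,N. \]
\end{deff}

Independent uniform choices are the basic example. In a random update mode, almost surely every finite string of indices occurs infinitely often.

\subsection{Stability Analysis of Continuous-Valued HHNNs}

The following theorem is our main result. Its proof is given in the appendix.

\begin{thm}\label{thm:main}
Let $\HH$ be a nondegenerate real-part associative hypercomplex number system, let $\cS\subset\HH$ be an ovaloid, and let $f:\HH\setminus\{0\}\to\cS$ be its $\B$-projection function. Suppose that $w_{ij}=\tau(w_{ji})$, that no weight is a zero divisor (zero weights are allowed), and that one of the following holds:
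\begin{enumerate}
\item[(a)] $w_{ii}=0$ for all $i$;
\item[(b)] every $w_{ii}$ is a nonnegative real number and $\HH$ is positive definite.
\end{enumerate}
Then, for every $x(0)\in\cS^N$ and every random update mode, the sequence defined by \eqref{eq:update} converges almost surely to a stationary state $x^*$.

If, in addition, $b=0$ and $\cS$ surrounds the origin, then there is $\alpha>0$, depending only on the network, such that almost surely
\[ |x(t)-x^*|=O(t^{-\alpha}). \]
\end{thm}

Both $x^*$ and the implied constant may depend on the sequence of updates. The algebra enters the proof only through \eqref{eq:adjoint}, and we deduce Theorem~\ref{thm:main} from the following version with matrix weights.

\begin{thm}\label{thm:real}
Let $\cS\subset\R^d$ be an ovaloid and, for $v\neq0$, let $F(v)$ be the maximizer of the Euclidean product $\ip{\cdot}{v}$ on $\cS$. Let $W=(W_{ij})$ be a real symmetric matrix with $d\times d$ blocks. Suppose that each off-diagonal block is zero or invertible and that each diagonal block is zero or positive definite. Then both conclusions of Theorem~\ref{thm:main} hold for the network with activation function $F$ and potentials $v_i(x)=\sum_jW_{ij}x_j+b_i$.
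\end{thm}

\section{Examples}\label{sec:examples}

We now apply these theorems and show why their hypotheses are needed. Throughout this section $b=0$. In each explicit network, $w_{ji}=\tau(w_{ij})$ and all weights not otherwise determined are zero. In particular, all the divergent networks satisfy the hypotheses of Theorem~1(a) of \citet{castro20}.

\subsection{HHNNs on Cayley-Dickson and Division Algebras}

In a positive definite system, the \emph{spherical HHNN} has the set of states $\{p:\B(p,p)=1\}$ and the activation function $\sigma(q)=q/\sqrt{\B(q,q)}$, $q\ne0$. This set is an ovaloid surrounding the origin, and $\sigma$ is its $\B$-projection function.

\begin{exmp}\label{ex:zero}
Let $\HH$ be a positive definite real-part associative system with a zero divisor $w$. We use $\B$ as the inner product. Since $L_w\ne0$, we can rescale $w$ so that the largest singular value of $L_w$ is $1$. By \eqref{eq:adjoint}, there are unit vectors $p,q,u$ with
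\[ wp=u,\qquad \tau(w)u=p,\qquad wq=0. \]
Note that $\B(p,q)=\B(u,wq)=0$. Consider the spherical HHNN with four neurons and
\[ w_{12}=1,\qquad w_{31}=w,\qquad w_{32}=-w,\qquad w_{41}=w_{42}=2w. \]
Start it at a state of the form
\[ x_j=(\cos\theta_j)p+(\sin\theta_j)q\quad(j=1,2),\qquad x_3=su,\qquad x_4=u, \]
where $0<\theta_j<\pi/2$ and $s=\pm1$. The potentials are
\begin{align*}
v_1&=x_2+(2+s)p, & v_3&=(\cos\theta_1-\cos\theta_2)u,\\
v_2&=x_1+(2-s)p, & v_4&=2(\cos\theta_1+\cos\theta_2)u,
\end{align*}
so every update preserves this form. After an update of neuron $1$ we have $0<\theta_1<\theta_2$, and after an update of neuron $2$ we have $0<\theta_2<\theta_1$. Hence the string of updates $1,3$ produces $s=1$, and the string $2,3$ produces $s=-1$. In a random update mode, $x_3(t)$ almost surely takes both values $\pm u$ infinitely often.
\end{exmp}

Theorem~\ref{thm:main} and Examples~\ref{ex:CD} and~\ref{ex:zero} give the following characterization.

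\begin{cor}\label{cor:division}
For a positive definite real-part associative system $\HH$, the following are equivalent:
\begin{enumerate}
\item[(i)] Every spherical HHNN on $\HH$ with $w_{ij}=\tau(w_{ji})$ and real $w_{ii}\ge0$ converges almost surely, from every initial state, in a random update mode.
\item[(ii)] $\HH$ is a division algebra.
\end{enumerate}
In particular, (i) holds for the Cayley-Dickson algebra $A_k$ if and only if $k\le3$.
\end{cor}

By Remark~\ref{rmk:generic}, convergence still holds for almost every choice of weights when $k\ge4$.

\subsection{Networks with an Indefinite Bilinear Form}

Both the complex numbers with $\tau(p)=p$ and the hyperbolic numbers ($\ii^2=1$) with $\tau(p)=\bar p$ have $\B(p,q)=p_0q_0-p_1q_1$. The $\B$-projection function of the Euclidean unit circle is then $f(q)=\bar q/|q|$. With zero self-feedback and random updates, Theorem~\ref{thm:main}(a) gives almost sure convergence for all symmetric complex weights. It does the same for all Hermitian hyperbolic weights that avoid the nonzero real multiples of $1\pm\ii$.

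\subsection{Real Weights and Cyclic Updates}

Take $W_{ij}=w_{ij}I$ in Theorem~\ref{thm:real}, with real symmetric weights and $w_{ii}=0$. It follows that the block-coordinate method of \citet{erdogdu22} with uniform sampling converges almost surely to a single point, for every cost matrix and every starting point. The next example shows that this fails for the cyclic order. Nonconvergence of cyclic coordinate methods, for a different kind of objective, goes back to \citet{powell73}.

\begin{exmp}\label{ex:cyclic}
Consider the complex spherical HHNN with eight neurons, updated repeatedly in the order $1,\ldots,8$. Put $w_{jk}=w_{j+3,k+3}=-1$ for distinct $j,k\in\{1,2,3\}$, and
\[ w_{j8}=4\quad(j\le6),\qquad w_{27}=w_{57}=\varepsilon,\qquad w_{37}=w_{67}=-\varepsilon, \]
where $\varepsilon>0$ is small. Start at
\[ x_j=e^{\ii\theta_j},\quad x_{j+3}=e^{-\ii\theta_j}\quad(j=1,2,3),\qquad x_7=s\in\{-1,1\},\qquad x_8=1, \]
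with small angles and $z=(\theta_2,\theta_3)\ne0$. For $\{j,k,l\}=\{1,2,3\}$, updating neuron $j$ replaces $\theta_j$ by
\[ -\arctan\frac{\sin\theta_k+\sin\theta_l}{4+sw_{j7}-\cos\theta_k-\cos\theta_l}. \]
Neurons $4,5,6$ then make the conjugate moves. After that, $v_7=2\varepsilon(\cos\theta_2-\cos\theta_3)$ is real and $v_8$ is positive. So a full sweep preserves the form of the state and, uniformly in $s$, acts by
\[ z\longmapsto Q^3z+O\big((\varepsilon+|z|^2)|z|\big),\qquad Q=\begin{bmatrix}0&1\\-1/2&-1/2\end{bmatrix}. \]
The eigenvalues of $Q$ are $\mu,\bar\mu=(-1\pm\ii\sqrt7)/4$. Since $\mu/\bar\mu+\bar\mu/\mu=-3/2$ is not an algebraic integer, $\mu/\bar\mu$ is not a root of unity. Thus, in a suitable Euclidean norm, $Q^3$ is $2^{-3/2}$ times an irrational rotation. For small $\varepsilon$ and $z$, each sweep multiplies that norm by a factor between $1/4$ and $1/2$. Hence $z$ remains small and nonzero.

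The orbits of an irrational rotation are dense. By compactness, there is $L$ such that, for every $z\neq0$, the points $Q^3z,\ldots,Q^{3L}z$ visit both cones $|\theta_2|>2|\theta_3|$ and $|\theta_3|>2|\theta_2|$. These points have length at least a constant times $|z|$, and they differ from the true iterates by $O((\varepsilon+|z|^2)|z|)$. If $\varepsilon$ and the initial $z$ are small enough, then $v_7$ takes both signs, when neuron $7$ is updated, in any $L$ consecutive sweeps. Therefore $x_7(t)$ takes both values $\pm1$ infinitely often.
\end{exmp}

Real weights preserve every plane through the origin. This network can therefore be embedded in the spherical HHNN of any positive definite system, including the quaternions and the octonions.

\subsection{A Network on a Half Circle}

Random updates and the absence of zero divisors do not suffice for a general compact set of states.

\begin{exmp}\label{ex:half}
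In $\mathbb{C}$ with the natural conjugation, let $\cS=\{e^{\ii\theta}:|\theta|\le\pi/2\}$ and $\cD=\mathbb{C}\setminus(-\infty,0]$. The $\B$-projection function sends $q=q_0+q_1\ii$ to $q/|q|$ if $q_0\ge0$, and to $\mathrm{sgn}(q_1)\ii$ if $q_0<0$. Take five neurons with
\[ w_{12}=-1,\quad w_{13}=-\ii,\quad w_{23}=\ii,\quad w_{14}=w_{24}=-4\ii,\quad w_{45}=-8(1+\ii). \]
At $x=(e^{\ii\theta_1},e^{-\ii\theta_2},s\ii,\ii,-\ii)$, with $0<\theta_j<\pi/2$ and $s=\pm1$, the potentials are
\begin{gather*}
v_1=4+s-e^{-\ii\theta_2},\qquad v_2=4-s-e^{\ii\theta_1},\\
v_3=-(\sin\theta_1+\sin\theta_2)+(\cos\theta_1-\cos\theta_2)\ii,\\
v_4=4\ii(x_1+x_2)-8+8\ii,\qquad v_5=-8-8\ii.
\end{gather*}
Every update preserves the form of the state. As in Example~\ref{ex:zero}, the string $1,3$ produces $s=1$ and the string $2,3$ produces $s=-1$. The randomly updated network therefore diverges almost surely.
\end{exmp}

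\section{Concluding Remarks}\label{sec:concluding}

A decreasing energy does not make a continuous-valued HHNN converge. We have shown that the states do converge, almost surely, when the neurons lie on an ovaloid, the updates are random, and no weight is a zero divisor. For the complex, quaternionic and octonionic spherical models, this covers all Hermitian weights with nonnegative self-feedback and all initial states.

Some questions remain. Our exponent $\alpha$ is not explicit, and we do not know whether the trajectories have finite length. We have not treated degenerate forms, such as that of the dual numbers. Finally, Example~\ref{ex:half} shows that some condition on $\cS$ is needed, but it may be possible to weaken analyticity or positive curvature.

\section*{Appendix -- Proof of Theorems \ref{thm:main} and \ref{thm:real}}

We first reduce Theorem~\ref{thm:main} to Theorem~\ref{thm:real}. Write $\B(p,q)=\ip{p}{Gq}$, with $G$ symmetric and invertible, and put $W_{ij}=GL_{w_{ij}}$. By \eqref{eq:adjoint}, $W_{ij}^T=W_{ji}$. Each block is zero or invertible. The diagonal blocks $w_{ii}G$ are zero or positive definite. Since $f(q)=F(Gq)$, the HHNN is the network of Theorem~\ref{thm:real} with inputs $Gb_i$.

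The proof of Theorem~\ref{thm:real} has three parts. First, the gradients along the trajectory are summable; this part adapts the usual \L{}ojasiewicz argument \citep{absil05,attouch13} to random updates. Second, the steps tend to zero, although the energy gives no direct bound on them. Third, small steps cannot add up to a drift.

\subsection*{Cited results and notation}

We use three classical results.
\begin{enumerate}
\item[(L)] If $H$ is real-analytic near a point $z_0$ of an analytic Riemannian manifold, then there are $\vartheta\in(1/2,1)$ and $C$ such that $|H(z)-H(z_0)|^{\vartheta}\le C|\nabla H(z)|$ near $z_0$ \citep{lojasiewicz65,bierstone88}.
\item[(N)] The ring of germs of real-analytic functions at a point is Noetherian \citep{narasimhan66}.
\item[(M)] Let $h_1,h_2$ be smooth functions vanishing at a point of a symplectic manifold of dimension $2d\ge4$. Suppose that, at this point, $dh_1$ and $dh_2$ are independent and the Poisson brackets satisfy
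\[ \{h_1,h_2\}=0,\qquad \{h_1,\{h_1,h_2\}\}\ne0,\qquad \{h_2,\{h_2,h_1\}\}\neq0. \]
Then there are $C^\infty$ symplectic coordinates $(\xi,\eta)$, centered at the point, in which the hypersurfaces $\{h_1=0\}$ and $\{h_2=0\}$ are $\{\xi_1=0\}$ and $\{\eta_1^2-\xi_1-\eta_d=0\}$. This is the equivalence theorem for glancing hypersurfaces of \citet{melrose76}, developed for diffraction and billiards; see also \citet[Section~21.4]{hormander85}.
\end{enumerate}

Write $j\sim i$ if $j\neq i$ and $W_{ij}\ne0$. Different connected components of this graph do not interact. We may therefore treat one component at a time, regarding updates outside it as idle steps. From now on the graph is connected.

The letters $c,C$ denote positive constants that may change from line to line. Let $\nu(p)$ be the outward unit normal at $p\in\cS$, and let $P_p$ be the orthogonal projection onto the tangent space $\nu(p)^\perp$. The map $\nu$ is an analytic diffeomorphism onto the unit sphere, so it is bi-Lipschitz, and $F(v)=\nu^{-1}(v/|v|)$. A line meets $\cS$ in at most two points. Positive curvature and compactness give
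\begin{equation}\label{eq:convex}
c|p-q|^2\le\ip{\nu(p)}{p-q}\le C|p-q|^2,\qquad p,q\in\cS.
\end{equation}

Let $M=\cS^N$, let $T_i:M\to M$ be the update of neuron $i$, and put $\Delta_i(x)=(T_ix)_i-x_i$. Whether or not $v_i(x)$ vanishes,
\begin{equation}\label{eq:direction}
v_i(x)=|v_i(x)|\,\nu\big((T_ix)_i\big).
\end{equation}
Hence the energy $E(x)=-\frac12\ip{x}{Wx}-\ip{b}{x}$ satisfies
\begin{equation}\label{eq:gain}
E(x)-E(T_ix)=\ip{v_i}{\Delta_i}+\tfrac12\ip{\Delta_i}{W_{ii}\Delta_i}\ \ge\ c|v_i||\Delta_i|^2+\tfrac12\ip{\Delta_i}{W_{ii}\Delta_i}.
\end{equation}
Define
\[ \rho(x)=\max_i\big(E(x)-E(T_ix)\big)^{1/2},\qquad r_i(x)=v_i(x)-|v_i(x)|\nu(x_i),\qquad g_i(x)=P_{x_i}v_i(x). \]
The maps $r=(r_i)$ and $g=(g_i)$ are continuous. The stationary states are the zeros of $r$, and $-g$ is the gradient of $E$ on $M$. Since $g_i=P_{x_i}r_i$, formulas \eqref{eq:direction} and \eqref{eq:gain} give
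\begin{equation}\label{eq:residual}
|g_i(x)|\le|r_i(x)|\le C|v_i(x)||\Delta_i(x)|\le C\rho(x).
\end{equation}
If $x$ and $x'$ differ only in the $i$th neuron, then
\begin{equation}\label{eq:neighbor}
g_j(x')-g_j(x)=P_{x_j}W_{ji}(x_i'-x_i)\qquad(j\ne i).
\end{equation}

A sequence $(x^m)$ in $M$ is \emph{quiet} if $E(x^m)-E(Tx^m)\to0$ for every finite composition $T$ of updates. If $(x^m)$ is quiet, so are its subsequences and the sequences $(T_ix^m)$. By \eqref{eq:residual}, both $r$ and $g$ vanish at every cluster point of a quiet sequence.

\subsection*{Part 1: Summability}

\begin{lem}\label{lem:sum}
There is $\alpha>0$, depending only on the network, such that almost surely $(x(t))$ is quiet and
\[ \omega(t):=\sum_{s\ge t}\rho(x(s))=O(t^{-2\alpha}). \]
\end{lem}

\begin{proof}
Write $E_t=E(x(t))$ and $\rho_t=\rho(x(t))$. Let $T$ be a composition of $\ell$ updates. Given the past, the expectation of $E_t-E_{t+\ell}$ is at least $\beta^\ell(E_t-E(Tx(t)))$. As $E$ is bounded, $\sum_t(E_t-E(Tx(t)))$ has finite expectation. There are countably many $T$, so the trajectory is almost surely quiet.

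By (L) and compactness, $E$ has a finite set $\mathcal{C}$ of critical values on $M$. Moreover, with $D(a)=\mathrm{dist}(a,\mathcal{C})$, there is $\vartheta\in(1/2,1)$ such that
\begin{equation}\label{eq:loj}
D(E(x))^\vartheta\le C|g(x)|\le C\rho(x)\qquad(x\in M).
\end{equation}
Choose $\vartheta'\in(\vartheta,1)$, and put $\kappa=2-\vartheta'/\vartheta\in(0,1)$ and $\varphi(a)=\int_0^aD(u)^{-\vartheta'}du$. The function $\varphi$ is finite, continuous and increasing. If $\rho=\rho(x)>0$ and $i$ attains the maximum defining it, then \eqref{eq:loj} and the boundedness of $\rho$ give
\[ \varphi(E(x))-\varphi(E(T_ix))\ge\rho^2\big(D(E(x))+\rho^2\big)^{-\vartheta'}\ge c\rho^\kappa. \]
So the conditional expected decrease of $\varphi(E_t)$ is at least $c\beta\rho_t^\kappa$. It follows that $\sum_t\rho_t^\kappa<\infty$ almost surely.

By \eqref{eq:loj}, $E_\infty=\lim E_t$ belongs to $\mathcal{C}$. The nonincreasing sequence $R_t=E_t-E_\infty$ equals $D(E_t)$ for large $t$, so $\sum_tR_t^\vartheta<\infty$. In particular, $R_t=O(1/t)$.

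Fix $a\in\mathcal{C}$. Whenever $E_t\ge a>E_t-\rho_t^2$, the next update takes the energy below $a$ with conditional probability at least $\beta$. Such a crossing occurs at most once, so the expected number of these times is at most $1/\beta$. As $\mathcal{C}$ is finite, almost surely $\rho_t^2\le R_t$ for large $t$. Therefore
\[ \omega(t)\le\Big(\sup_{s\ge t}\rho_s\Big)^{1-\kappa}\sum_{s}\rho_s^\kappa=O\big(t^{-(1-\kappa)/2}\big), \]
and we may take $\alpha=(1-\kappa)/4$.
\end{proof}

The rest of the proof is deterministic.

\subsection*{Part 2: The steps tend to zero}

We say that a quiet sequence $(x^m)$ \emph{jumps at $i$} if $x^m$ and $T_ix^m$ converge to different limits. The next lemma shows that a jump forces another jump, at a neuron whose potential is of a larger order of magnitude.

\begin{lem}\label{lem:jump}
Let $(x^m)$ jump at $i$, with $x^m\to y$ and $T_ix^m\to y'$. There are an analytic vector-valued map $\Phi$ and an analytic map $I$ into $M$, both defined near $y$ in $M$, with $I(y)=y'$, and numbers $\phi_m\to0$, such that the following hold along a subsequence:
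\begin{enumerate}
\item[(i)] $|\Phi(x^m)|=O(\phi_m)$ and $|T_ix^m-I(x^m)|=O(\phi_m)$;
\item[(ii)] $\Phi(x^m)\ne0$ and $|v_i(x^m)|=o(|\Phi(x^m)|)$;
\item[(iii)] one of the two sequences $(x^m)$ and $(T_ix^m)$, call it $(\tilde x^m)$, jumps at some $j$, and $\phi_m\le2|v_j(\tilde x^m)|$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\Delta^m=\Delta_i(x^m)$ and $\Delta=y'_i-y_i\ne0$. By \eqref{eq:gain}, $W_{ii}=0$ and $v_i(x^m)\to0$. Also $v_i(x^m)\neq0$ for large $m$, because the neuron moves. Thus $v_i$ is not constant, and $i$ has a neighbor $k$. Define
\[ \phi_m=\max_{j\sim i}|P_{x^m_j}W_{ji}\Delta^m|,\qquad e(x)=W_{ki}^{-1}\nu(x_k),\qquad \Phi(x)=\big(P_{x_j}W_{ji}e(x)\big)_{j\sim i}. \]
Since $g(y)=g(y')=0$, formula \eqref{eq:neighbor} and the invertibility of $W_{ji}$ show that
\begin{equation}\label{eq:aligned}
W_{ji}\Delta\ \text{ is a nonzero multiple of }\ \nu(y_j)\qquad\text{for all }j\sim i.
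\end{equation}
Hence $\phi_m\to0$, the vector $e(y)$ is a nonzero multiple of $\Delta$, and $\Phi(y)=0$. By \eqref{eq:convex},
\begin{equation}\label{eq:transversal}
\ip{\nu(y_i)}{\Delta}<0<\ip{\nu(y_i')}{\Delta}.
\end{equation}

\emph{Proof of (i).} By \eqref{eq:transversal} and the implicit function theorem, for $(p,e)$ near $(y_i,e(y))$ the line $p+\R e$ meets $\cS$ in a unique point $\chi(p,e)$ near $y_i'$, and $\chi$ is analytic. Let $I(x)$ be obtained from $x$ by replacing $x_i$ with $\chi(x_i,e(x))$.

We have $W_{ki}\Delta^m=s_m\nu(x_k^m)+O(\phi_m)$, where the real numbers $s_m$ have a nonzero limit. So $e(x^m)=\Delta^m/s_m+O(\phi_m)$, which gives $\Phi(x^m)=O(\phi_m)$. The second estimate follows because $(T_ix^m)_i=\chi(x_i^m,\Delta^m/s_m)$ and $\chi$ is locally Lipschitz.

\emph{Proof of (ii).} By \eqref{eq:aligned}, there are signs $\epsilon_j$ with $y_j=F(\epsilon_jW_{ji}e(y))$ for $j\sim i$. For $e\in\R^d$ near $e(y)$, define the analytic maps
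\[ z_j(e)=F(\epsilon_jW_{ji}e),\qquad u(e)=b_i+\sum_{j\sim i}W_{ij}z_j(e),\qquad H(e)=\ip{e}{u(e)}. \]
The vector $W_{ji}e$ is normal to $\cS$ at $z_j(e)$, so it is orthogonal to all first derivatives of $z_j$. Therefore $\nabla H=u$. Moreover, $u(e(y))=v_i(y)=0$ and $H(e(y))=0$. By (L),
\begin{equation}\label{eq:H}
|H(e)|\le C|u(e)|^{\lambda}\qquad\text{near } e(y),\text{ for some }\lambda>1.
\end{equation}
Now evaluate $e$, $\Phi$ and $v_i$ at $x^m$. The angle between $\nu(x_j^m)$ and $\epsilon_jW_{ji}e$ tends to zero, and its sine is $O(|\Phi|)$. Hence $|x_j^m-z_j(e)|=O(|\Phi|)$. Using the upper bound in \eqref{eq:convex}, we get
\begin{gather*}
v_i=u(e)+O(|\Phi|),\\
\ip{e}{v_i}=H(e)+\sum_{j\sim i}\ip{W_{ji}e}{x_j^m-z_j(e)}=H(e)+O(|\Phi|^2).
\end{gather*}
On the other hand, $v_i/|v_i|\to\nu(y_i')$, so \eqref{eq:transversal} gives $|v_i|\le C|\ip{e}{v_i}|$. With \eqref{eq:H}, this yields
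\[ 0<|v_i|\le C(|v_i|+|\Phi|)^\lambda+C|\Phi|^2. \]
The right side is $o(|v_i|+|\Phi|)$, and (ii) follows. Together with (i), it shows that $\phi_m>0$ and $v_i(x^m)=o(\phi_m)$.

\emph{Proof of (iii).} By \eqref{eq:neighbor}, after passing to a subsequence we can fix $j\sim i$ and one of the two sequences so that $|g_j(\tilde x^m)|\ge\phi_m/2$. Then $|v_j(\tilde x^m)|\ge\phi_m/2$. By \eqref{eq:residual}, the step $\zeta^m=\Delta_j(\tilde x^m)$ satisfies $|\zeta^m|\ge c\phi_m$. We may assume that $\zeta^m$ converges and that $\zeta^m/|\zeta^m|$ converges to a unit vector $\zeta$. It remains to exclude $\zeta^m\to0$.

Suppose that $\zeta^m\to0$. Then $\zeta$ is tangent to $\cS$ at $y_j$, so \eqref{eq:aligned} gives $\ip{W_{ij}\zeta}{\Delta}=0$. Since $W_{ii}=0$,
\[ v_i(T_j\tilde x^m)=v_i(x^m)+W_{ij}\zeta^m=|\zeta^m|\big(W_{ij}\zeta+o(1)\big), \]
and $W_{ij}\zeta\ne0$. Therefore the quiet sequence $T_iT_j\tilde x^m$ converges to a state $y''$ that agrees with $y$ outside neuron $i$ and has $y_i''=F(W_{ij}\zeta)$. In particular, $\ip{\nu(y_i'')}{\Delta}=0$.

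Since $g_j(y'')=g_j(y)=0$, formula \eqref{eq:neighbor} puts $y_i''-y_i$ in the kernel of $P_{y_j}W_{ji}$, which is $\R\Delta$. The line $y_i+\R\Delta$ meets $\cS$ only at $y_i$ and $y_i'$, so $y_i''$ is one of these two points. This contradicts \eqref{eq:transversal}.
\end{proof}

\begin{lem}\label{lem:nojump}
If $(x^m)$ is quiet, then $\Delta_i(x^m)\to0$ for every $i$.
\end{lem}

\begin{proof}
Otherwise a subsequence jumps at some $i_0$; let $y$ be its limit. Put $x^{m,0}=x^m$ and apply Lemma~\ref{lem:jump} repeatedly, each time to the sequence provided by (iii). We obtain indices $i_\ell$, maps $\Phi_\ell$ and $I_\ell$, numbers $\phi_{m,\ell}$, and sequences $x^{m,\ell}$ that jump at $i_\ell$, for all $\ell\ge0$. They are defined along nested subsequences, so any finitely many of the estimates below hold along a common subsequence.

Put $a_{m,\ell}=|\Phi_\ell(x^{m,\ell})|$. By (i), (ii) and (iii),
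\begin{equation}\label{eq:scales}
0<a_{m,\ell}=O(\phi_{m,\ell}),\qquad \phi_{m,\ell}=o(a_{m,\ell+1}).
\end{equation}
We now express all these scales through analytic functions of the single point $x^m$. Let $K_0$ be the identity. Put $K_{\ell+1}=K_\ell$ if $x^{m,\ell+1}=x^{m,\ell}$, and $K_{\ell+1}=I_\ell\circ K_\ell$ if $x^{m,\ell+1}=T_{i_\ell}x^{m,\ell}$. Each $K_\ell$ is an analytic germ at $y$, and $K_\ell(y)=\lim_mx^{m,\ell}$. Analytic maps are locally Lipschitz, so (i), induction and \eqref{eq:scales} give
\[ |x^{m,\ell}-K_\ell(x^m)|=O(\phi_{m,0}+\cdots+\phi_{m,\ell-1})=o(a_{m,\ell}). \]
Hence the germs $\Psi_\ell=\Phi_\ell\circ K_\ell$ satisfy $|\Psi_\ell(x^m)|=(1+o(1))\,a_{m,\ell}$.

By (N), there is $\ell\ge1$ such that the components of $\Psi_\ell$ lie in the ideal generated by the components of $\Psi_0,\ldots,\Psi_{\ell-1}$. Then $|\Psi_\ell|\le C(|\Psi_0|+\cdots+|\Psi_{\ell-1}|)$ near $y$. Evaluating at $x^m$ and using \eqref{eq:scales}, we obtain $0<a_{m,\ell}=o(a_{m,\ell})$, which is impossible.
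\end{proof}

\subsection*{Part 3: There is no drift}

For each pair of neighbors, we construct a quantity whose changes are bounded by changes of the gradient. As long as this quantity is small, neither neuron can move far unless the other does.

\begin{lem}\label{lem:invariant}
Let $A$ be an invertible $d\times d$ matrix and let $p_0,q_0\in\cS$. There is a smooth vector-valued map $J$, defined near $(p_0,q_0)$ and vanishing there, such that for $p,p'\in\cS$ near $p_0$ and $q,q'\in\cS$ near $q_0$,
\begin{gather}
|J(p',q)-J(p,q)|\le C|P_qA(p'-p)|,\qquad |J(p,q')-J(p,q)|\le C|P_pA^T(q'-q)|,\label{eq:J1}\\
\max\{|p-p_0|,|q-q_0|\}\le C\min\{|p-p_0|,|q-q_0|\}+C|J(p,q)|^{1/2}.\label{eq:J2}
\end{gather}
\end{lem}

\begin{proof}
Put $a=A^{-1}\nu(q_0)$ and $a'=A^{-T}\nu(p_0)$, so that $\ip{\nu(p_0)}{a}=\ip{\nu(q_0)}{a'}$.

Suppose first that this number is not zero. Then $P_{q_0}A$, whose kernel is $\R a$, is injective on the tangent space at $p_0$. Chords of $\cS$ near $p_0$ are nearly tangent at $p_0$, so $|p'-p|\le C|P_qA(p'-p)|$. The same holds with $p$ and $q$ interchanged and $A$ replaced by $A^T$. Thus $J=(p-p_0,q-q_0)$ works.

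Suppose now that the number is zero, so that $a$ is tangent at $p_0$ and $a'$ is tangent at $q_0$. Give $\R^d\times\R^d$ the symplectic structure with canonical coordinates $(p,A^Tq)$. Let $h$ be the signed distance to $\cS$, with $\nabla h=\nu$ on $\cS$, and put $h_1=h(p)$ and $h_2=h(q)$. Their differentials are independent. Up to sign, their Hamiltonian vector fields are
\[ \big(0,A^{-T}\nabla h(p)\big)\qquad\text{and}\qquad\big(A^{-1}\nabla h(q),0\big). \]
The integral curves of each field are straight lines traversed at constant speed. At $(p_0,q_0)$ we therefore have $\{h_1,h_2\}=0$, while the two double brackets are $\ip{a'}{\nabla^2h(q_0)a'}$ and $\ip{a}{\nabla^2h(p_0)a}$. Both are nonzero because the curvature is positive. Take the coordinates given by (M), and set
\[ J=(\eta_d;\ \xi_2,\eta_2,\ldots,\xi_{d-1},\eta_{d-1}), \]
which means $J=\eta_d$ if $d=2$.

The components of $J$ Poisson commute with $\xi_1$ and with $\eta_1^2-\xi_1-\eta_d$. On a hypersurface, the Hamiltonian fields of any two defining functions are proportional. Hence, for $q\in\cS$, the map $J(\cdot,q)$ is locally constant along lines with direction $A^{-1}\nu(q)$. The point $p''=p+A^{-1}P_qA(p'-p)$ lies on such a line through $p'$. Thus $J(p',q)=J(p'',q)$, and the first inequality in \eqref{eq:J1} follows from the smoothness of $J$. The second is proved in the same way.

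On $\cS\times\cS$ we have $\xi_1=0$ and $\eta_1^2=\eta_d$. So $(p,q)=\Gamma(s)+O(|J(p,q)|^{1/2})$, where $\Gamma$ parametrizes the $\xi_d$-axis and $s=\xi_d(p,q)$. Up to sign, $\Gamma'(0)$ is the Hamiltonian field of $\eta_d$. At the origin,
\[ d\eta_d=-d\xi_1-d(\eta_1^2-\xi_1-\eta_d), \]
and therefore $\Gamma'(0)=(\lambda a,\lambda'a')$ with $\lambda,\lambda'\ne0$. Both the $p$-part and the $q$-part of $\Gamma(s)-\Gamma(0)$ thus have length comparable to $|s|$. This proves \eqref{eq:J2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Fix a trajectory with the properties in Lemma~\ref{lem:sum}. By Lemma~\ref{lem:nojump}, $\Delta_i(x(t))\to0$ for all $i$. Let $y$ be a cluster point, with $x(t_m)\to y$. It is stationary, because the trajectory is quiet.

Apply Lemma~\ref{lem:invariant} to each pair $i\sim j$, with $A=W_{ji}$ and $(p_0,q_0)=(y_i,y_j)$, and collect the resulting maps into one map $J(x)$. Let $U$ be the closed ball in $M$ with center $y$ and a small radius $2\delta$. The graph is connected, so applying \eqref{eq:J2} along paths gives
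\begin{equation}\label{eq:rigid}
|x-y|\le C|x_k-y_k|+C|J(x)|^{1/2}\qquad\text{for all }x\in U\text{ and all }k.
\end{equation}
Suppose that the trajectory stays in $U$ from time $t$ to time $t'$. By \eqref{eq:J1}, \eqref{eq:neighbor} and \eqref{eq:residual}, the step at time $s$ changes $J$ by at most $C\rho(x(s))+C\rho(x(s+1))$. Hence
\begin{equation}\label{eq:varJ}
|J(x(t'))-J(x(t))|\le C\omega(t).
\end{equation}
If $v_k(y)\neq0$ and $\delta$ is small, then \eqref{eq:gain} gives $|\Delta_k|\le C\rho$ on $U$. In that case we also have
\begin{equation}\label{eq:vark}
|x_k(t')-x_k(t)|\le C\omega(t).
\end{equation}

We need one more observation.
\begin{enumerate}
\item[($*$)] If $v(y)=0$ and some $z\in\ker W$ satisfies $\ip{z_k}{\nu(y_k)}>0$ for all $k$, then the trajectory is eventually constant.
\end{enumerate}
Indeed, in this case $v(x)=W(x-y)$. By \eqref{eq:direction}, for every $x\in M$,
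\[ 0=\ip{z}{v(x)}=\sum_k|v_k(x)|\,\ip{z_k}{\nu((T_kx)_k)}. \]
At $x=x(t_m)$ we have $(T_kx)_k\to y_k$, so all the inner products in the sum are positive for large $m$. Then $v(x(t_m))=0$, and the network never moves again.

\emph{Convergence.} Suppose that the trajectory diverges. After decreasing $\delta$, we have $|x(t)-y|>\delta$ infinitely often. Let $t_m'$ be the first such time after $t_m$. Since the steps tend to zero, the trajectory stays in $U$ from $t_m$ to $t_m'$ for large $m$. Along a subsequence, $x(t_m')$ converges to a cluster point $y'$ with $|y'-y|=\delta$. By \eqref{eq:varJ}, $J(y')=0$. By \eqref{eq:rigid}, $y'_k\ne y_k$ for every $k$. In view of \eqref{eq:vark}, this forces $v(y)=0$.

The cluster point $y$ was arbitrary, so $v(y')=0$ as well. Hence $z=y-y'$ lies in $\ker W$, and \eqref{eq:convex} gives $\ip{z_k}{\nu(y_k)}>0$ for all $k$. By ($*$), the trajectory is eventually constant, a contradiction. Therefore $x(t)\to y$.

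\emph{Rate.} Assume that $b=0$ and that $\cS$ surrounds the origin. If $v(y)=0$, then ($*$) applies with $z=y$, and there is nothing more to prove. Otherwise $v_k(y)\ne0$ for some $k$. Letting $t'\to\infty$ in \eqref{eq:varJ} and \eqref{eq:vark} gives $|J(x(t))|+|x_k(t)-y_k|\le C\omega(t)$ for large $t$. By \eqref{eq:rigid} and Lemma~\ref{lem:sum},
\[ |x(t)-y|=O\big(\omega(t)^{1/2}\big)=O(t^{-\alpha}). \]
For a network with several components, we take the smallest of their exponents.
\end{proof}

\end{document}
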